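# Adamjan–Arov–Krein Theory and the Power Method for Convex and Hypoconvex Performance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H_N^{(m)}$ be the set of quotients of a bounded analytic $C^N$-valued function on the unit disk $D$ by a Blaschke product of degree at most $m$. We study

$$OPT_m\qquad \text{Given } \Gamma:\partial D\times C^N\to R^+,\ \text{ minimize } \sup_{\zeta\in\partial D}\Gamma(\zeta,f(\zeta)) \text{ over } f\in H_N^{(m)}.$$

For $\Gamma=|k(\zeta)-z|^2$ the optimal values $\gamma_m$ are the squared singular values of a Hankel operator, and $\gamma_0$ can be found by the power method. We extend this theory to sublevel sets that are not balls.

Let $\Gamma$ be smooth with strictly hypoconvex sublevel sets; for $N=1$ these are arbitrary smooth Jordan domains. At levels above $\max_\zeta\min_z\Gamma$ we prove that $OPT_m$ has a unique solution and no other continuous local optimizer. The $\gamma_m$ are exactly the eigenvalues of a nonlinear Schmidt problem, whose eigenvectors form linear spaces of the expected dimensions. For every continuous, coercive, convex $\Gamma$ we prove both Courant–Fischer formulas for $\gamma_m$.

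If $\gamma_1<\gamma_0$, a power method with a large enough shift converges geometrically from every outer starting function. This is proved for smooth, uniformly convex $\Gamma$ with bounded Hessian. After a change of scale it also holds for the hypoconvex $\Gamma$ above, provided they have quadratic growth and the integral subproblems are solved globally.

## 1 Introduction

Let $\gamma_m$ be the optimal value of $OPT_m$. The problem $OPT_0$ is the problem $OPT^\infty$ of Helton, Merino and Walker [HMW]. Their companion problem $OPT^1$ has an integral in place of the supremum. In Nehari's case,

$$\Gamma(\zeta,z)=|k(\zeta)-z|^2, \tag{1}$$

they derive from their optimality conditions the Nehari–commutant lifting formula

$$\mathcal H_k^*\mathcal H_k\,\alpha=\gamma_0\,\alpha , \tag{2}$$

where $\mathcal H_k$ is the Hankel operator. They regret that this formula, and with it the power method, is confined to (1) [HMW, 4.4 and 4.5]. They also suggest basing algorithms for $OPT^\infty$ on $OPT^1$ [HMW, 2.2].

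We show that their suggestion removes this limitation, and that the higher singular values extend as well. The Hankel form $\|\mathcal H_k\alpha\|^2$ is replaced by the value of a weighted problem of type $OPT^1$:

$$Q(\alpha)=\inf\Big\{\int|\alpha|^2\,\Gamma(\cdot,f)\ :\ \alpha f\in H^2_N\Big\},\qquad 0\ne\alpha\in H^2 . \tag{3}$$

Our results are as follows.

- Theorem 1 is an Adamjan–Arov–Krein theorem for smooth, strictly hypoconvex $\Gamma$. Neither the sublevel sets nor the class of competitors need be convex.
- Theorem 2 gives the Courant–Fischer formulas for $Q$ when $\Gamma$ is convex. It needs no smoothness, so it covers matrix norms and multidisk constraints. Corollary 1 extends (2) to uniformly convex $\Gamma$.
- Theorems 3 and 4 give geometric convergence of the power method under the gap condition $\gamma_1<\gamma_0$. The first assumes uniform convexity. The second treats rescaled hypoconvex $\Gamma$.

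**Motivation.**

In frequency domain design, $\Gamma$ encodes the specifications and $f$ is the part to be designed. The sequence $\gamma_m$ measures the performance gained by allowing $m$ unstable poles. For (1) it was determined by Adamjan, Arov and Krein [AAK], whose theorem underlies Hankel norm model reduction [Gl]. There are extensions to matrix balls [BH], to weights [TV] and to $L^p$ distances [BS]; see also [BNP]. All of them rest on a linear operator.

For general sublevel sets, the work known to us on the structure of optimizers concerns $m=0$. Helton and Howe [HH] found the flatness and winding number conditions. Helton and Marshall [HM] and Słodkowski [Sl] treated nonconvex scalar problems. Vityaev [V] and Whittlesey [W1], [W2] treated hypoconvex ones. We use existence and smoothness for $m=0$ as an input (Proposition 1).

Several ideas below are borrowed. The comparison by winding numbers is in the tradition of [Tr], [Le] and [V]. That positive trigonometric denominators turn a bound on the poles into a convex constraint was used in model reduction by Megretski [Me]. The reweighting step is of Lawson's type [La], and measuring its progress by relative entropy follows Arimoto [Ar]. Exponential rescaling is familiar from multiplier methods [TB]. The geometric rate comes from two inequalities that are special to analytic functions, (11) and (12) below.

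**Notation.**

The symbol $\int$ denotes the mean over $\partial D$, and suprema are essential suprema. We put $\chi(\zeta)=\zeta$ and write $z^t$ for the transpose. The Hardy spaces and the disk algebra are $H^p_N$ and $A_N$, without subscript when $N=1$. The *Smirnov class* consists of quotients of $H^\infty_N$ functions by scalar outer functions. See [Ga] for standard facts. Smooth means $C^\infty$, and *geometric* convergence means an error $O(\rho^j)$ with $\rho<1$.

A *denominator* is a polynomial $q$ with all its zeros in $D$. If its degree is $d$, then $\bar q=\chi^{-d}q^\sharp$ on $\partial D$, with $q^\sharp$ invertible in $A$. Thus $H^{(m)}_N$ consists of the $g/q$ with $g\in H_N^\infty$ and $\deg q\le m$. Those with $g\in A_N$ form $A_N^{(m)}$, which carries the supremum norm on $\partial D$. Poles are always counted by this common scalar denominator.

Throughout, $\Gamma$ is continuous and tends to infinity with $|z|$, uniformly in $\zeta$. We set

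$$\gamma_\infty=\max_\zeta\min_z\Gamma(\zeta,z).$$

Clearly $\gamma_m\ge\gamma_\infty$. This level plays the role of the essential spectrum, and it is $0$ for (1). Given $f$, we write $\Gamma(f)=\Gamma(\cdot,f(\cdot))$ and

$$a=\frac{\partial\Gamma}{\partial z}(\cdot,f),\qquad \hat a=(a,\ a^tf)\in C^{N+1}.$$

## 2 Characterization of solutions to $OPT_m$

### 2.1 Main result on characterization of solutions

**Definition 1** *We say that $\Gamma$ satisfies* (H) *if it is smooth with $\partial\Gamma/\partial z\neq0$ on $\{\Gamma>\gamma_\infty\}$, and the following hold for every $\sigma>\gamma_\infty$.*

*i. A diffeomorphism preserving $\zeta$ carries $\{\Gamma\le\sigma\}$ onto the product of $\partial D$ and a closed ball.*

*ii. If $\Gamma(\zeta,z)=\sigma$, the complex tangent hyperplane at $z$ meets $\{\Gamma(\zeta,\cdot)\le\sigma\}$ only at $z$. The real Hessian of $\Gamma(\zeta,\cdot)$ at $z$ is positive definite along this hyperplane.*

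Condition ii is strict hypoconvexity. It is vacuous for $N=1$.

**Definition 2** *A bounded function $f$ on $\partial D$ with $\inf\Gamma(f)>\gamma_\infty$ is* aligned of order $m$ *if $w\hat a\in\chi^{m+1}H^1_{N+1}$ for some $w\in L^1$ that is positive a.e.*

*A number $\sigma>\gamma_\infty$ is an* eigenvalue *of $\Gamma$, with* Schmidt vector *$\alpha\in H^2\setminus\{0\}$, if some continuous $f$ on $\partial D$ satisfies*

$$\Gamma(f)=\sigma,\qquad \alpha f\in H^2_N,\qquad \bar\alpha\,\hat a\in\chi H^2_{N+1}. \tag{4}$$

For (1), the system (4) says that $\mathcal H_k^*\mathcal H_k\alpha=\sigma\alpha$; see Subsection 3.2.

**Theorem 1** *Let $\Gamma$ satisfy* (H). *Then $\gamma_m$ decreases to $\gamma_\infty$. Statements I and II hold for each $m$ with $\gamma_m>\gamma_\infty$.*

*I. $OPT_m$ has exactly one solution $f_m^*$, and it is smooth on $\partial D$. It is the only local optimizer in $A_N^{(m)}$.*

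*II. $f_m^*$ is the only $f\in A^{(m)}_N$ that is aligned of order $m$ and has $\Gamma(f)$ constant. Moreover*

$$\gamma_m=\max\big\{\min_{\partial D}\Gamma(f):\ f \text{ continuous and aligned of order } m\big\}.$$

*III. The eigenvalues of $\Gamma$ are exactly the numbers $\gamma_m>\gamma_\infty$. The Schmidt vectors of an eigenvalue $\sigma$, together with $0$, form a complex linear space of dimension $\#\{m:\gamma_m=\sigma\}$.*

*IV. If $\Gamma$ is also convex in $z$, every measurable $f$ satisfying (4) with $\sigma>\gamma_\infty$ and $\alpha\neq0$ is one of the $f_m^*$.*

For $N=1$ and a smooth $f$ with exactly $d$ poles, alignment of order $m$ means $\mathrm{Wind}(a;0)\ge m+d+1$ (see Lemma 2). So the classical test for best meromorphic approximation holds for arbitrary smooth Jordan domains.

### 2.2 Background

Assume (H) for the rest of this section. The following result is from [HM] for $N=1$ and from [W1], [W2] for $N>1$.

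**Proposition 1** *If $\gamma_0>\gamma_\infty$, then $OPT_0$ has exactly one solution in $H_N^\infty$, and it is smooth on $\partial D$.*

Only levels near $\gamma_0$ matter here. Composing with a nondecreasing function makes $\Gamma$ smooth everywhere without changing those levels.

By Taylor's formula and condition ii, for $(\zeta,z)$ in a compact subset of $\{\Gamma>\gamma_\infty\}$ and small $h$,

$$\Gamma(\zeta,z+h)\ge\Gamma(\zeta,z)+2\Re\,a^th+\mu|h|^2-C|a^th|^2. \tag{5}$$

Here $a=\frac{\partial\Gamma}{\partial z}(\zeta,z)$ and $\mu>0$. On such a compact set, $e^{P\Gamma}$ is strictly plurisubharmonic in $z$ for large $P$.

**Lemma 1** *Let $f_j\in H_N^{(m)}$ be uniformly bounded on $\partial D$. Suppose that $\sigma\ge\gamma_\infty$ and $(\Gamma(f_j)-\sigma)_+\to0$ in measure. Then a subsequence converges to some $f\in H^{(m)}_N$ with $\Gamma(f)\le\sigma$ a.e., locally uniformly in $D$ off at most $m$ points. Also, $\gamma_m$ is the infimum of $\sup\Gamma(f)$ over $A_N^{(m)}$.*

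**Proof.** Write $f_j=g_j/B_j$, with $|g_j|\le R$ and $B_j$ a Blaschke product of degree at most $m$. Along a subsequence, $g_j\to g$ locally uniformly. Also $B_j\to B$ uniformly on compact subsets of $\overline D\setminus Z$, where $Z\subset\partial D$ is finite and $B$ is a Blaschke product of degree at most $m$. Put $f=g/B$.

Fix $\zeta\in\partial D\setminus Z$ and $\sigma'>\sigma$. For large $P$, the function $\rho=\exp(P\max(\Gamma(\zeta,\cdot),\sigma'))$ is plurisubharmonic on $|z|<3R$. Let $U$ be the part of $D$ in a small disk about $\zeta$. For large $j$ we have $|f_j|\le2R$ on $U$, so $\rho\circ f_j$ is bounded and subharmonic there. It tends to $e^{P\sigma'}$ in measure on $\partial U\cap\partial D$. Hence $\rho\circ f\le e^{P\sigma'}+C\omega$, where $\omega$ is the harmonic measure of $\partial U\cap D$. It follows that

$$\limsup_{\lambda\to\zeta}\Gamma(\zeta,f(\lambda))\le\sigma .$$

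This proves the first assertion. For a constant sequence $Z$ is empty, so the dilates $f(r\,\cdot)\in A_N^{(m)}$ satisfy $\sup\Gamma(f(r\,\cdot))\le\sigma+o(1)$ as $r\to1$. This proves the second. ■

If $Y\in A_L$ has no zero in $\overline D$, then $v^tY=1$ for some $v\in A_L$. Thus a scalar function $u$ satisfies $uY\in H^p_L$ exactly when $u\in H^p$.

**Lemma 2** *Let $f$ be smooth and aligned of some order. Then*

$$w_*\hat a=\chi^nY \tag{6}$$

*for an integer $n$, a smooth $w_*>0$, and a smooth $Y\in A_{N+1}$ without zeros in $\overline D$. The function $f$ is aligned of order $m$ if and only if $n\ge m+1$.*

**Proof.** By harmonic conjugation, every smooth nonvanishing scalar function on $\partial D$ has the form $\chi^je^h/w_1$, with $h\in A$ smooth and $w_1>0$ smooth. Apply this to $v^t\hat a$, where $v$ is a trigonometric polynomial close to the conjugate of $\hat a$.

If $w$ is as in Definition 2, then $w/w_1=\chi^{-j}e^{-h}v^t(w\hat a)$ is real and has only finitely many negative Fourier coefficients. So it is a trigonometric polynomial. Hence $\pi w_1\hat a\in H^1_{N+1}$ for some polynomial $\pi\ne0$. The outer factor of $\pi$ can be removed by Smirnov's theorem. What remains is smooth, analytic and nonzero on $\partial D$. Dividing out its finitely many zeros in $D$ gives $\hat a=uY_1$, with $u$ a smooth nonvanishing scalar and $Y_1$ analytic without zeros. Factoring $u$ as above gives (6).

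Alignment of order $m$ now means that $(w/w_*)\chi^{n-m-1}\in H^1$ for some $w>0$. If $n\ge m+1$, take $w=w_*$. If $n\le m$, the positive function $w/w_*$ would have mean zero. ■

For $N=1$ and $f=g/q$ in lowest terms, $\hat a=(a/q)(q,g)$. So (6) holds with $n=\mathrm{Wind}(a;0)-\deg q$.

### 2.3 Aligned functions give lower bounds

We record two facts. First, if $w\hat a\in\chi qH^1_{N+1}$ for a denominator $q$ of degree $m$, then $f$ is aligned of order $m$, with weight $w/|q|^2$. Second, if $f$ is aligned of order $m$ with weight $w$, and $\tilde f=\tilde g/\tilde q\in H_N^{(m)}$, then

$$X:=w|\tilde q|^2\,a^t(f-\tilde f)=\bar{\tilde q}\,\big(\tilde q\,wa^tf-wa^t\tilde g\big)\in\chi H^1. \tag{7}$$

**Lemma 3** *Let $f,\tilde f$ be continuous, with $\Gamma(f)>\max(\gamma_\infty,\Gamma(\tilde f))$ on $\partial D$. Then $a^t(f-\tilde f)$ has no zeros, and its winding number is $0$.*

**Proof.** There are no zeros by condition ii. The sets $\{z:\Gamma(\zeta,z)<\Gamma(\zeta,f(\zeta))\}$ form a bundle over $\partial D$ with contractible fibers. So $\tilde f$ is homotopic, through sections, to $f-\epsilon\bar a$ with $\epsilon>0$ small. For that section the function equals $\epsilon|a|^2$. ■

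**Lemma 4** *If $f$ is continuous and aligned of order $m$, then $\inf\Gamma(f)\le\gamma_m$. If $\Gamma$ is convex in $z$, continuity is not needed.*

**Proof.** Otherwise Lemma 1 gives $\tilde f\in A_N^{(m)}$ with $\sup\Gamma(\tilde f)<\inf\Gamma(f)$. By Lemma 3, $a^t(f-\tilde f)=e^\ell$ with $\ell$ continuous. Choose a polynomial $u$ with $|\Im(\ell+u)|<\pi/2$. Then $\Re(e^uX)>0$ a.e., while $\int e^uX=0$ by (7). In the convex case $2\Re\,a^t(f-\tilde f)\ge\Gamma(f)-\Gamma(\tilde f)>0$, and we can take $u=0$. ■

**Lemma 5** *If $f$ is a local optimizer in $A_N^{(m)}$ and $\sup\Gamma(f)>\gamma_\infty$, then $\Gamma(f)$ is constant and $f$ is aligned of order $m$.*

**Proof.** Write $f=g/q$ with $\deg q=m$, inserting a common power of $\chi$ if necessary. For $g_1\in A_N$, $q_1\in A$ and small $s$, Rouché's theorem puts $(g+sg_1)/(q+sq_1)$ in $A_N^{(m)}$. Its derivative at $s=0$ is $h=(g_1-fq_1)/q$.

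Let $S$ be the set where $\Gamma(f)$ is maximal. No such $h$ has $\Re\,a^th<0$ throughout $S$. By the Hahn–Banach theorem, some probability measure $\nu$ on $S$ annihilates every $a^th$. Since $a\ne0$ on $S$, the F. and M. Riesz theorem shows that $\nu$ has a density $w$ with $w\hat a/q\in\chi H^1_{N+1}$. This function is not zero, so $w>0$ a.e. and $S=\partial D$. ■

### 2.4 Derivation of the main result

**Proof of Theorem 1.** For $\sigma>\gamma_\infty$ the set $\{\Gamma<\sigma\}$ has a continuous section, and hence a trigonometric polynomial section. So $\gamma_m\to\gamma_\infty$.

*Existence.* Let $\gamma_m>\gamma_\infty$. Lemma 1 gives a solution of $OPT_m$. If $f=g/B$ is any solution, then $g$ solves $OPT_0$ for $\Gamma(\zeta,z/B(\zeta))$, which satisfies (H). So $f$ is smooth by Proposition 1. By Lemma 5, $\Gamma(f)=\gamma_m$ and $f$ is aligned of order $m$.

*Uniqueness.* Let $\tilde f$ be a second solution, with gradient $\tilde a$, and put $\Theta=a^t(f-\tilde f)$. Use the weight $w_*$ of Lemma 2 in (7), so that $X\in\chi A$. Lemma 3, applied to $\tilde f-\epsilon\bar{\tilde a}$, shows that $\Theta+\epsilon a^t\bar{\tilde a}$ has winding number $0$ for small $\epsilon>0$.

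Where $|f-\tilde f|$ is small, (5) gives $2\Re\Theta\ge-C|\Theta|^2$. There we have $\Theta=0$ or $|\arg\Theta|\le2\pi/3$, and also $|\arg a^t\bar{\tilde a}|<\pi/6$. Elsewhere $|\Theta|$ is bounded below, by condition ii. So for small $\epsilon$ we may deform $a^t\bar{\tilde a}$ linearly into $1/(w_*|\tilde q|^2)$ without creating a zero of the sum.

Thus $X+\epsilon$ has winding number $0$, and $X$ omits all small negative values in $D$. As $X(0)=0$, the open mapping theorem gives $X=0$. Condition ii then gives $\tilde f=f$.

The remaining assertions of I and II follow from Lemmas 4 and 5.

*Every eigenvalue is some $\gamma_m$.* Let (4) hold, with $f$ continuous or $\Gamma$ convex. Let $I$ be the inner factor of $\alpha$. Then $If\in H_N^\infty$ and $|\alpha|^2\hat a\in\chi IH^1_{N+1}$.

Suppose $I$ is not a finite Blaschke product. By Frostman's theorem, $I-\beta$ has infinitely many zeros for some $\beta\in D$. Since

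$$|1-\bar\beta I|^2|\alpha|^2\hat a\in\chi(I-\beta)H^1_{N+1},$$

$f$ is aligned of every order. Lemma 4 then gives $\sigma\le\gamma_\infty$, a contradiction.

So $I$ has a finite degree $m$. Then $f\in H^{(m)}_N$ and $f$ is aligned of order $m$. Hence $\gamma_m\le\sigma\le\gamma_m$ and $f=f_m^*$. This also proves IV.

*Multiplicity.* Let $\sigma=\gamma_m>\gamma_\infty$. By uniqueness, all $j$ with $\gamma_j=\sigma$ have the same optimizer $f$. Write $f=g/q$ in lowest terms, put $d=\deg q$, and take $n$ from (6). By II and Lemma 2, $\gamma_j=\sigma$ exactly when $d\le j\le n-1$.

Let $o$ be outer with $|o|^2=w_*$. The vector $(q,g)$ has no zero in $\overline D$, so the condition $\alpha f\in H_N^2$ means that $\alpha=qou$ with $u\in H^2$. The last condition in (4) then reads

$$\chi^{n-1-d}\,\bar u\,q^\sharp/o\in H^2 .$$

It holds exactly when $u$ is a polynomial of degree at most $n-1-d$. These $\alpha$ form a space of dimension $n-d$. ■

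## 3 The Nehari–commutant lifting formula for convex $\Gamma$

### 3.1 Connection between $OPT_m$ and $OPT^1$

The next theorem uses neither (H) nor Proposition 1.

**Theorem 2** *Let $\Gamma$ be convex in $z$. For every $m\geq 0$,*

$$\gamma_m=\inf_{\operatorname{codim}V\le m}\ \sup_{0\ne\alpha\in V}\frac{Q(\alpha)}{\|\alpha\|_2^2}=\sup_{\dim W=m+1}\ \inf_{0\ne\alpha\in W}\frac{Q(\alpha)}{\|\alpha\|_2^2},$$

*where $V$ and $W$ range over closed complex subspaces of $H^2$.*

**Proof.** If $f=g/q\in H_N^{(m)}$, then $Q(\alpha)\le\|\alpha\|_2^2\sup\Gamma(f)$ on $V=qH^2$. Every $W$ meets every $V$ nontrivially. So the three quantities are in nonincreasing order, and it remains to find suitable spaces $W$. They will have the form

$$W=\{uo:\ u\text{ a polynomial of degree at most }m\},\qquad o\text{ outer}.$$

If $\gamma_m=\gamma_\infty$, take $|o|=1$ on an arc where $\min_z\Gamma$ is close to $\gamma_\infty$, and $|o|=\epsilon$ elsewhere. All norms on the polynomials of degree at most $m$ are equivalent. So as $\epsilon\to0$, the unit vectors of $W$ concentrate uniformly on the arc. This settles that case.

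Now let $\sigma=\gamma_m>\gamma_\infty$. In the space of continuous pairs $(\tau,G):\partial D\to R\times C^N$, consider

$$O=\{(\tau,G):\ \tau>0,\ \Gamma(G/\tau)<\sigma\}.$$

This set is open and convex, and a partition of unity shows that it is nonempty. Let $\mathcal L$ be the subspace where $\tau$ is a real trigonometric polynomial of degree at most $m$ and $G\in\chi^{-m}A_N$. If such a $\tau$ is positive, then $\chi^m\tau$ has $m$ zeros in $D$, so $G/\tau\in A_N^{(m)}$. Hence $\mathcal L$ misses $O$.

Take a continuous real functional that vanishes on $\mathcal L$ and is negative on $O$. By the F. and M. Riesz theorem it acts on $(0,G)$ as $\Re\int F^tG$, with $F\in\chi^{m+1}H^1_N$. Therefore $\Re\int\tau F^tz<0$ for each positive trigonometric polynomial $\tau$ of degree at most $m$ and each continuous section $z$ of $\{\Gamma<\sigma\}$. In particular $F\ne0$.

The support function $s(\zeta,v)=\max\{\Re\,v^tz:\Gamma(\zeta,z)\le\sigma\}$ is continuous, and Lipschitz in $v$. Approximating $F$ in $L^1$ by continuous functions and using partitions of unity, we obtain

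$$\int|u|^2\,s(\cdot,F)\le0\qquad(\deg u\le m). \tag{8}$$

Since $\sigma>\min_z\Gamma(\zeta,z)$, there is a Lagrange multiplier $\ell=\ell(\zeta,v)\ge0$ with

$$\ell\,(\Gamma(\zeta,z)-\sigma)\ge\Re\,v^tz-s(\zeta,v)\qquad(z\in C^N).$$

Testing with a minimizer of $\Gamma(\zeta,\cdot)$ gives $\ell\le C|v|$. Testing with a large fixed multiple of $\bar v/|v|$ gives $\ell\ge|v|/C$. We take the largest multiplier, which is upper semicontinuous in $(\zeta,v)$.

There is then an outer $o\in H^2$ with $|o|^2=\ell(\cdot,F)$, and $F/o\in\chi^{m+1}H_N^2$. For $\alpha=uo$ and $g\in H^2_N$,

$$|\alpha|^2\big(\Gamma(g/\alpha)-\sigma\big)\ge\Re\big(\bar u\,(F/o)^tg\big)-|u|^2s(\cdot,F).$$

The first term on the right has mean zero. By (8), $Q(\alpha)\ge\sigma\|\alpha\|_2^2$ on $W$. ■

### 3.2 The eigenvalue equation

We say that $\Gamma$ satisfies (C) if it is smooth on $\{\Gamma>\gamma_\infty\}$ and, for some $\mu,M>0$, both $\Gamma-\mu|z|^2$ and $M|z|^2-\Gamma$ are convex in $z$. This implies (H).

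Under (C), the integral in (3) is a differentiable, uniformly convex function of $\alpha f\in H^2_N$. So it has a unique minimizer $f_\alpha$, characterized by

$$\bar\alpha\,a\in\chi H^2_N . \tag{9}$$

**Corollary 1** *Assume* (C) *and let $\sigma>\gamma_\infty$. Consider the equation*

$$P_{H^2}\Big[\alpha\big(\Gamma(f_\alpha)-\overline{a^tf_\alpha}\big)\Big]=\sigma\alpha, \tag{10}$$

*where $a$ is evaluated at $f_\alpha$ and the bracket is required to lie in $L^2$. Its solutions, together with $0$, form a linear space of dimension $\#\{m:\gamma_m=\sigma\}$. Whenever $\gamma_m=\sigma$, each solution has $f_\alpha=f_m^*$.*

**Proof.** Equation (10) says that $\bar\alpha(\Gamma(f_\alpha)-\sigma-a^tf_\alpha)\in\chi H^2$. Multiply by $\alpha$ and add $(\bar\alpha a)^t(\alpha f_\alpha)$. By (9), the real function $|\alpha|^2(\Gamma(f_\alpha)-\sigma)$ lies in $\chi H^1$, so it vanishes. Thus (4) holds. Conversely, (4) implies (9) and (10). Now apply Theorem 1. ■

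For (1) we have $\alpha(k-f_\alpha)=\mathcal H_k\alpha$, and the bracket equals $\bar k^t\mathcal H_k\alpha$. So (10) extends (2). It is again one equation in one scalar unknown. Although it is nonlinear, its solution spaces are linear.

## 4 The power method for solving $OPT^\infty$

### 4.1 Statement of the algorithm

Call $\alpha\in H^2$ *normalized* if it is outer, $\|\alpha\|_2=1$ and $\alpha(0)>0$. Fix a shift $c>0$.

**The Power Method.** Update a normalized $\alpha$ as follows.

P1. Find a minimizer $f$ in (3).

P2. Let $\alpha_+$ be the normalized function with $|\alpha_+|^2$ proportional to $|\alpha|^2(\Gamma(f)+c)$.

For (1) with $N=1$ and $c=0$, this takes the normalized outer factor of $\overline{\chi\mathcal H_k\alpha}$. The map $\alpha\mapsto\overline{\chi\mathcal H_k\alpha}$ has square $\mathcal H_k^*\mathcal H_k$, which explains the name.

Denote the iterates by $\alpha_j,f_j$, and put $f^*=f_0^*$. Scale the weight $w_*$ of $f^*$ in (6) to have mean $1$, and let $\alpha_*$ be normalized with $|\alpha_*|^2=w_*$.

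**Theorem 3** *Assume* (C) *and $\gamma_1<\gamma_0$. There is a $c_*$ with the following property. In each of the cases below, $Q(\alpha_j)\to\gamma_0$, $\alpha_j\to\alpha_*$ in $H^2$, and $\alpha_jf_j\to\alpha_*f^*$ in $H_N^2$, all geometrically.*

*i. $c\ge c_*$, and $\alpha_0$ is any normalized function.*

*ii. $c>0$ is arbitrary, $\sqrt\Gamma$ is convex in $z$, and $Q(\alpha_0)>\gamma_\infty$.*

For example, let $\Gamma=\|k-z\|^2$, where $k$ is smooth and the norm has a smooth, positively curved unit sphere. Then $\gamma_\infty=0$, and $Q(\alpha_0)=0$ would force $k\in H^\infty_N$. So under the gap condition, case ii covers every shift and every start. Such norms approximate any matrix norm.

Without convexity we first change the scale on which performance is measured. Fix $T>\gamma_0$. Let $\Phi_p(x)=e^{px}$ for $x\le T$, continued by its tangent line for $x>T$. The function $\Gamma_p=\Phi_p\circ\Gamma$ has the same sublevel sets and optimizers as $\Gamma$. Let $Q_p$ be its functional (3).

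**Theorem 4** *Assume* (H), *$\gamma_0>\gamma_\infty$, and $|z|^2/C-C\le\Gamma\le C(1+|z|^2)$ for some $C$. For all large $p$,*

$$e^{p\gamma_0}=\max_{\|\alpha\|_2=1}Q_p(\alpha)=Q_p(\alpha_*).$$

*Suppose also that $\gamma_1<\gamma_0$ and that $c$ is large, depending on $p$. Run the power method for $\Gamma_p$ from any normalized $\alpha_0$, taking $f_j$ to achieve the global infimum (3) within $2^{-j}$. Then $Q_p(\alpha_j)\to e^{p\gamma_0}$, $\alpha_j\to\alpha_*$ in $H^2$, and $f_j\to f^*$ uniformly on each compact subset of $D$, all geometrically.*

In particular $f^*$ solves $OPT^1$ for $w_*\Gamma_p$ globally. The corresponding local statement in [HMW, Proposition 2] assumes convexity.

### 4.2 The gap controls the entropy

From now on $a$ is evaluated at $f^*$. If $\gamma_1<\gamma_0$, the multiplicity count in Subsection 2.4 gives $n=1$. Hence $w_*a=\chi Y_0$, where $Y_0\in A_N$ has no zero in $\overline D$.

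This subsection uses only that factorization, the constancy of $\gamma=\Gamma(f^*)$, and a bound

$$\Gamma(f^*+h)\le\gamma+2\Re\,a^th+M|h|^2\qquad(h\in C^N).$$

So it applies both to $\Gamma$ in Theorem 3 and to $\Gamma_p$ in Theorem 4. For normalized $\alpha$ put

$$w=|\alpha|^2,\qquad E=\gamma-Q(\alpha),\qquad K=\int w_*\log\frac{w_*}{w}\in[0,\infty).$$

**Lemma 6** *There is $c_1>0$ such that every normalized $\alpha$ satisfies*

$$E\ge c_1\|\alpha-\alpha_*\|_2^2,\qquad E\ge c_1\alpha(0)^2K,\qquad E\ge c_1\min(1,K). \tag{11}$$

**Proof.** Put $\phi=\alpha/\alpha_*$ and $e=\|\phi-\phi(0)\|_2^2$. Choose $v\in A_N$ with $v^tY_0=1$, and test (3) with

$$f=f^*-s\,v\,\frac{\phi-\phi(0)}{\chi\phi},\qquad s>0.$$

This gives $Q(\alpha)\le\gamma-2se+Cs^2e$, so $E\ge e/C$. The first inequality follows, because $\alpha$ and $\alpha_*$ are unit vectors and $\phi(0)>0$.

The function $\psi=\phi/\phi(0)$ is outer with $\psi(0)=1$, so $\int\log|\psi|^2=0$. Since $x-1-\log x\ge0$,

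$$\begin{aligned}K&=\log\int w_*|\psi|^2-\int w_*\log|\psi|^2\\&\le\int w_*\big(|\psi|^2-1-\log|\psi|^2\big)\le\|w_*\|_\infty\big(\|\psi\|_2^2-1\big)=\frac{\|w_*\|_\infty\, e}{\phi(0)^2}.\end{aligned}$$

This gives the second inequality. The third follows because $e+\phi(0)^2=\|\phi\|_2^2\ge1/\|w_*\|_\infty$. ■

**Lemma 7** *Suppose that every $f$ in the Smirnov class satisfies*

$$J_c(f):=\int w_*\log\frac{\Gamma(f)+c}{\gamma+c}\ \ge0. \tag{12}$$

*Run the power method from any normalized start, allowing an error $2^{-j}$ in the value in P1. Then $K_j$, $E_j$ and $J_c(f_j)$ tend to zero geometrically.*

**Proof.** Each $f_j$ is in the Smirnov class, because $\alpha_j$ is outer. By P2 and the inequality $\log x\ge1-1/x$,

$$K_j-K_{j+1}=J_c(f_j)+\log\frac{\gamma+c}{\int w_j\Gamma(f_j)+c}\ \ge\ J_c(f_j)+\frac{E_j-2^{-j}}{\gamma+c}. \tag{13}$$

By (11), $\sum\min(1,K_j)<\infty$, so eventually $K_j\le1$. From then on $K_{j+1}\le\rho K_j+C2^{-j}$ with $\rho<1$. Finally, (13) bounds $E_j$ and $J_c(f_j)$ by a multiple of $K_j+2^{-j}$. ■

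### 4.3 Convergence for convex $\Gamma$

**Proof of Theorem 3.** By (9) and (C), $\mu\|\alpha_j(f_j-f^*)\|_2^2\le E_j$. In view of (11), it suffices to show that $E_j\to0$ geometrically.

*Case i.* We verify (12). Put $\kappa=\min w_*$, $L=\gamma_0+c$, $h=f-f^*$ and

$$u=1+\frac{w_*a^th}{L\kappa}.$$

This function is in the Smirnov class and $u(0)=1$, so $\int\log|u|^2\ge0$. Choose $c_*$ so that $L\kappa\mu\ge\max w_*|a|^2$ for $c\ge c_*$. Bernoulli's inequality and (C) give

$$|u|^{2\kappa/w_*}\le1+\frac{\kappa}{w_*}(|u|^2-1)\le1+\frac{2\Re\,a^th+\mu|h|^2}{L}\le\frac{\Gamma(f)+c}{\gamma_0+c}.$$

Hence $J_c(f)\ge\kappa\int\log|u|^2\ge0$, and Lemma 7 applies.

*Case ii.* We may assume $c<c_*$. Consider one step, from $\alpha$ with minimizer $f$ and value $Q$ to $\alpha_+$ with minimizer $f_+$ and value $Q_+$. Put

$$y=\frac{\Gamma(f)-Q}{Q+c},\qquad\Delta=\int w\frac{y^2}{1+y}.$$

Thus $w_+=w(1+y)$ and $\int wy=0$.

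*The value increases.* Since $\alpha/\alpha_+\in H^\infty$, we have $\alpha f_+\in H^2_N$. Convexity of $\sqrt\Gamma$ and (9) give $\int w\sqrt{\Gamma(f)\Gamma(f_+)}\ge Q$. By the Cauchy–Schwarz inequality,

$$Q^2\le Q_+\int\frac{w\,\Gamma(f)}{1+y}=Q_+(Q-c\Delta).$$

Therefore

$$E-E_+\ge c\Delta. \tag{14}$$

*The numbers $\alpha_j(0)$ are bounded below.* Choose a trigonometric polynomial $\tilde f$ with $\sigma=\sup\Gamma(\tilde f)<Q(\alpha_0)$, and let $d$ be its degree. Let $\pi_j$ be the Taylor polynomial of $\alpha_j$ of degree $d$. Testing (3) with $(\alpha_j-\pi_j)\tilde f/\alpha_j$ gives

$$Q(\alpha_0)\le Q(\alpha_j)\le\sigma+C\big(\|\pi_j\|_2+\|\pi_j\|_2^2\big).$$

So no subsequence of the $\alpha_j$ tends to $0$ locally uniformly. These functions have no zeros, and Hurwitz's theorem gives $\inf_j\alpha_j(0)>0$. By (11), $E_j\ge c_2K_j$ for some $c_2>0$.

*The entropy almost decreases.* Let $\theta=(Q+c)/(Q+c_*)$, which lies in $[c/c_*,1]$. Inequality (12) for the shift $c_*$ gives

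$$\int w_*\log(1+\theta y)\ge\frac{E}{\gamma_0+c_*}.$$

Put $b=\log(1+y)-\log(1+\theta y)$. Since $1+y\ge c/(\gamma_0+c)$, we have, uniformly in the step,

$$|b|\le C,\qquad b^2+|b-(1-\theta)y|\le C\frac{y^2}{1+y}.$$

Thus $|\int wb|+\int wb^2\le C\Delta$. For each $\delta>0$ there is a $C_\delta$ with

$$|1-r|\,|b|\le\delta(r-1-\log r)+C_\delta\,rb^2\qquad(r>0).$$

For $r$ below some $r_0(\delta)$ this holds because $b$ is bounded. For $r\ge r_0$ use the arithmetic–geometric mean inequality, and the fact that $(1-r)^2/r$ is at most a multiple of $r-1-\log r$ there.

Take $r=w/w_*$ and integrate against $w_*$. This yields $|\int w_*b|\le\delta K+C'_\delta\Delta$. Since $E\ge c_2K$, a small fixed $\delta$ gives

$$K-K_+=\int w_*\log(1+y)\ge c_3E-C_3\Delta$$

with $c_3>0$. By (14), the quantity $\Lambda=K+(C_3/c)E$ decreases by at least $c_3E$ in each step. It is also at most a fixed multiple of $E$. So $\Lambda$ tends to zero geometrically. ■

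### 4.4 Convergence without convexity

**Lemma 8** *Under the hypotheses in the first sentence of Theorem 4, there is $r\in(0,1)$ with the following property. For large $p$, and then large $c$, there is $c_4>0$ such that the functional $J_c$ of $\Gamma_p$ satisfies*

$$J_c(f)\ge c_4\min\Big(1,\int|f-f^*|^2(r\,\cdot)\Big)$$

*for all $f$ in the Smirnov class.*

**Proof.** Put $x=\Gamma-\gamma_0$ and $s=ce^{-p\gamma_0}$. Then $J_c(f)$ is a positive multiple of $\int w_*\Psi(x)$, where $x$ is evaluated along $f$ and

$$\Psi(x)=\frac{1+s}{p}\log\Big(1+\frac{\Phi(x)-1}{1+s}\Big),\qquad\Phi(x)=e^{-p\gamma_0}\Phi_p(\gamma_0+x).$$

*Step 1: bounds for $\Psi$.* Let $C_2,L>0$ and $0<\epsilon\le T-\gamma_0$ be given. Put $x_0=\min(1,\,T-\gamma_0,\,1/(6C_2))$. For large $p$, and then large $s$,

$$\begin{aligned}&\Psi(x)\ge\log(1+x_+)-2/p&&\text{for all }x,\\&\Psi(x)\ge x+C_2x^2&&\text{for }|x|\le x_0,\\&\Psi(x)\ge L\log(1+x)&&\text{for }x\ge\epsilon.\end{aligned} \tag{15}$$

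Indeed, $\Psi$ increases with $s$, and $\Psi\ge-2/p$ for $s\ge1$. If $\Phi(x)-1\ge\beta x\geq 0$ and $1+s\ge\beta>0$, then $\Psi(x)\ge(\beta/p)\log(1+x)$. By convexity of $\Phi$ we may take $\beta=p$ for $x\ge0$, and $\beta=(e^{p\epsilon}-1)/\epsilon$ for $x\ge\epsilon$. This gives the first and third lines. For the second, use

$$\Psi(x)=\frac{e^{px}-1}{p}+O_p(x^2/s),\qquad \frac{e^{px}-1}{p}\ge x+\frac13\min(px^2,|x|).$$

*Step 2: three plurisubharmonic functions.* For $(\lambda,z)\in\overline D\times C^N$ put

$$h=z-f^*(\lambda),\qquad \xi=F(\lambda)^th,\qquad\text{where } F=w_*a\in\chi A_N.$$

Extend $x$ to $\lambda\ne0$ by $x(\lambda,z)=\Gamma(\lambda/|\lambda|,z)-\gamma_0$.

On $|\lambda|=1$ we have $2\Re\xi=w_*x+O(|h|^2)$. Combine this with (5) and the identity $|\xi|^2=2(\Re\xi)^2-\Re\,\xi^2$. We obtain positive $C_1,C_2,\mu_1,\delta$ such that

$$V_0:=\Re(2\xi+C_1\xi^2)+\mu_1|h|^2\le w_*(x+C_2x^2)-\mu_1|h|^2,\qquad |x|\le x_0, \tag{16}$$

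whenever $|\lambda|=1$ and $|h|\le\delta$. Choose $\epsilon\le T-\gamma_0$ and $\eta$ positive and so small that $V_0<-\eta$ when $|\lambda|=1$, $|h|=\delta$ and $x\le2\epsilon$.

Take $R$ such that $x\le1$ implies $|z|<R$. Take $x_1>1$ such that $x\ge x_1$ implies $|z|\ge2R$. Put

$$V_1=L_1\big(e^{Px}-e^{P\epsilon}+P'(|\lambda|^2-1)\big),\qquad V_2=L_2\log(|z|/R)-\eta.$$

The functions $V_0$ and $V_2$ are plurisubharmonic in $(\lambda,z)$. For large $P$, and then large $P'$, so is $V_1$ near $\{0\le x\le x_1,\ \frac12\le|\lambda|\le1\}$. Choose $L_1$ so large that:

(a) $V_1<-\eta$ where $0\le x\le\epsilon/2$;

(b) where $|\lambda|=1$ and $|h|=\delta$, either $V_0<-\eta$, or else $\epsilon<x<x_1$ and $V_0<V_1$.

Next choose $L_2$ so that $V_1<V_2$ where $x=x_1$. Finally choose $r\in(\frac12,1)$ and $\delta'\in(0,\delta)$ so that (b) holds for $r\le|\lambda|\le1$, and so that $x<\epsilon/2$ when $|\lambda|=r$ and $|h|\le\delta'$. None of these choices involves $p$ or $c$.

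*Step 3: the case where $|f-f^*|<\delta'$ on $|\lambda|\le r$.* Evaluate everything at $(\lambda,f(\lambda))$. Let $u(\lambda)$ be the largest of the following:

- $-\eta$ and $V_2$;
- $V_0$, counted where $|h|\le\delta$;
- $V_1$, counted where $|\lambda|\ge r$ and $0\le x\le x_1$.

By Step 2, a term is strictly below the maximum at the edge of the region where it is counted. Hence $u$ is subharmonic in $D$.

Take $L$ large in (15). Then (15), (16) and the lower bound on $\Gamma$ show that each counted term is at most $w_*\Psi(x)$ on $\partial D$, for large $p$. Also $|u|\le C+C\log^+|f|$, so the functions $u(\rho\,\cdot)$, $\rho<1$, are uniformly integrable. Since $\xi$ vanishes at $\lambda=0$,

$$\int w_*\Psi(x)\ge\int u(r\,\cdot)\ge\int V_0(r\,\cdot,f(r\,\cdot))=\mu_1\int|f-f^*|^2(r\,\cdot).$$

*Step 4: the remaining $f$.* We claim that these satisfy $\int\log(1+x_+)\ge\epsilon_0$ for a fixed $\epsilon_0>0$. Otherwise the integral tends to $0$ along a sequence $\tilde f_j$ of them. Let $o_j$ be outer and positive at $0$, with modulus $\min(1,R/|\tilde f_j|)$. The lower bound on $\Gamma$ gives $o_j(0)\to1$, so $o_j\to1$ in $H^2$.

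The functions $o_j\tilde f_j$ are then uniformly bounded in $H^\infty_N$, and $(\Gamma(o_j\tilde f_j)-\gamma_0)_+\to0$ in measure. By Lemma 1 and uniqueness, a subsequence of the $\tilde f_j$ tends to $f^*$ locally uniformly. This contradicts the choice of the $\tilde f_j$.

The first line of (15) now gives $\int w_*\Psi(x)\ge\epsilon_0\min w_*-2/p$, which is positive for large $p$. ■

**Proof of Theorem 4.** Testing with $f^*$ gives $Q_p(\alpha)\le e^{p\gamma_0}\|\alpha\|_2^2$. Lemma 8 and concavity of the logarithm give $\int w_*\Gamma_p(f)\ge e^{p\gamma_0}$ whenever $\alpha_*f\in H^2_N$. This proves the formula.

If $\gamma_1<\gamma_0$, Lemmas 6 and 7 give the convergence of $Q_p(\alpha_j)$ and $\alpha_j$. They also show that $J_c(f_j)\to0$ geometrically. In particular $\int\log^+|f_j|$ is bounded, so the $f_j$ are locally uniformly bounded in $D$. Lemma 8 and the three circles theorem finish the proof. ■

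## 5 Comparison with Newton iteration

The Newton iteration of [HMW] converges quadratically, but only near a solution. Hypothesis ii of their Theorem 6 requires $\bar\chi w_*a$ to be outer. Under (H), our Theorem 1 identifies their integer $n$ as the multiplicity of the top eigenvalue. Their hypothesis is therefore the gap condition $\gamma_1<\gamma_0$ that the power method uses.

Theorem 1 also turns their diagnostics into error bounds. If $f\in A_N^{(m)}$ is aligned of order $m$, then

$$\min\Gamma(f)\le\gamma_m\le\max\Gamma(f),$$

so the relative departure from flatness bounds the relative error in performance.

Hypothesis (H) cannot simply be replaced by strict plurisubharmonicity. The example in [HMW, 4.2] has two optimizers, and a flat aligned function that is not optimal.

Theorems 3 and 4 concern the iteration in function space, and we have not analyzed discretization. In Theorem 3, step P1 is an unconstrained, uniformly convex minimization in $\alpha f$, whose condition number is at most $M/\mu$ for every weight. In Theorem 4 this step is nonconvex. That theorem reduces $OPT^\infty$ to $OPT^1$, but does not supply a global method for $OPT^1$.
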